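# Fourier Policy Gradients without the Critic's Transform: Unbiased Updates Faster than Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier policy gradient theorem gives an exact update when the Fourier transform of the critic has a closed form. Other critics are handled by sampling, which costs $\varepsilon^{-2}$ for accuracy $\varepsilon$. We show that a finite first moment of the transform is enough to beat this cost, even when the transform is unknown. For Gaussian and other factorised policies on $\mathbb R^d$, we construct an unbiased, polynomial-time update that uses $\tilde O((d/\varepsilon)^{4/3})$ evaluations of the critic. A variant needs only $\mathrm{poly}(d)\,\tilde O(\varepsilon^{-3/2})$ operations in total. Among error bounds of the form $\mathrm{poly}(d)\,n^{-\alpha}$ for $n$ evaluations, we thus reach the exponent $3/4$ in polynomial time. We also prove that the optimal exponent is $1/2$ for linear estimators of any fixed derivative order, and $1$ when computation is unrestricted.

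## 1 Introduction

An actor-critic method updates its policy using an integral of the critic over the action space. *Expected policy gradients* (Ciosek & Whiteson, 2018) remove the sampling noise by solving this integral. The main theorem of Fellows, Ciosek & Whiteson (2018) expresses it through the Fourier transforms of the critic and the policy. This yields exact updates for trigonometric and radial basis critics.

To use that theorem, one needs both transforms in closed form, which a multilayer critic rarely allows. For such cases, Fellows et al. derive a family of Monte Carlo estimators, with error of order $n^{-1/2}$ after $n$ evaluations. Taylor control variates (Gu et al., 2017) and importance sampling (Parmas & Sugiyama, 2019) improve the constant. Nonparametric control variates improve the exponent, but by an amount that vanishes as $d$ grows (Oates et al., 2016; Leluc et al., 2023).

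Better exponents in high dimension are known for subspaces of the Wiener algebra (Dick et al., 2024; Chen et al., 2024). Those results concern integer frequencies and the uniform measure on a torus, and we claim no improvement in that setting. They do not transfer directly to policy gradients, because periodising a function can multiply its norm by a constant for each coordinate.

In this paper, we replace the closed-form hypothesis by finiteness of the spectral norm $B(Q)$ of Barron (1993). The frequencies may be arbitrary, unbounded and unknown. The table lists our results for $B(Q)\le1$ and a normalised score.

| Estimator | Policy | Root mean square error | Result |
|---|---|---|---|
| Any linear rule, $n$ values or derivatives | Gaussian | $\Omega((n\log n)^{-1/2})$ | Theorem 3(a) |
| Polynomial time, $n$ values | factorised | $\tilde O(d\,n^{-3/4})$ | Theorem 1(a) |
| $n$ operations in total | factorised | $\mathrm{poly}(d)\,\tilde O(n^{-2/3})$ | Theorem 1(b) |
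| Exponential time, $n$ values | integrable score | $\tilde O(\sqrt d/n)$ | Theorem 2 |
| Any rule, $n$ points | Gaussian | at least $n^{-1-o(1)}$ | Theorem 3(b) |

To our knowledge, Theorem 1 gives the first method for this class that beats the Monte Carlo exponent, in evaluations or in running time, with cost polynomial in $d$. The gain is asymptotic in the accuracy, and we report no experiments.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. The notation $\tilde O$ hides logarithmic factors. An *operation* is one real arithmetic step, one uniform random draw, or one evaluation of the critic or of a univariate function defining the policy.

### 2.1 Policy Gradient Methods

We fix a state and omit it from the notation. The policy $\beta=\beta_\theta$ on $\mathbb R^d$ has a density with respect to a fixed measure, and its score $\sigma=\nabla_\theta\log\beta_\theta$ is integrable. For a bounded measurable critic $Q$, the inner integral of the policy gradient is

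$$
\hat I(Q)=\mathbb E_{a\sim\beta}[Q(a)\sigma(a)].
$$

Call $s:(0,1)\to\mathbb R$ *tame* if it is monotone and $\int_0^1e^{|s|}\le3$. The constant $1$ and the standard normal quantile function are tame. We call the policy *factorised* if the following hold after an invertible affine change of action coordinates.

1. The action is $T(u)=(T_1(u_1),\dots,T_d(u_d))$, where $u$ is uniform on $(0,1)^d$ and each $T_i$ is tame.
2. The score is $\sigma(T(u))=\Lambda\,(\psi_1(u),\dots,\psi_p(u))^\top$ for a fixed matrix $\Lambda$. Each *feature* $\psi_l$ has the form $s(u_i)s'(u_{i'})$ with $s,s'$ tame, and $i=i'$ is allowed.

We work in these coordinates, and write $\lambda$ for the largest absolute row sum of $\Lambda$.

Every nondegenerate Gaussian is factorised: after whitening, its mean and covariance scores use the features $1$, $a_i$ and $a_ia_{i'}$. So are tanh-squashed diagonal Gaussians, products of Beta distributions and products of categorical distributions. The table assumes $p\le\mathrm{poly}(d)$.

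### 2.2 Fourier Analysis

The *Barron norm* of the critic is

$$
B(Q)=\inf\Big\{\int(1+|\omega|)\,d|\nu|(\omega)\ :\ Q(a)=\int e^{i\omega^\top a}\,d\nu(\omega)\quad\beta\text{-a.e.}\Big\},
$$

where $\nu$ ranges over complex measures. In particular, the essential supremum satisfies $\|Q\|_\infty\le B(Q)$.

Let $\varphi_\theta$ be the characteristic function of the policy. In this notation, the theorem of Fellows et al. reads

$$
\hat I(Q)=\int\nabla_\theta\varphi_\theta(\omega)\,d\nu(\omega),\qquad
\nabla_\theta\varphi_\theta(\omega)=\mathbb E_\beta[\sigma(a)e^{i\omega^\top a}].\tag{1}
$$

Our task is to evaluate (1) without knowing $\nu$. To cover critics with infinite norm too, define

$$
\Delta_k(Q)=\inf_{Q_0}\Big\{\|Q-Q_0\|_{L^2(\beta)}^2+\frac{B(Q_0)^2+\|Q\|_\infty^2}{k}\Big\}.
$$

Then $\Delta_k(Q)\le2B(Q)^2/k$. Since trigonometric polynomials are dense in $L^2(\beta)$, we also have $\Delta_k(Q)\to0$ for every bounded $Q$.

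### 2.3 Tensor Trains

A *tensor train* of rank at most $k$ (Oseledets, 2011) is a scalar function

$$
G(x)=A_1(x_1)\cdots A_D(x_D),\qquad x\in\{0,1\}^D,
$$

where each matrix has at most $k$ rows and columns. Its mean is the product of the averaged matrices. Following Khoromskij (2011), we apply this format to the binary digits of continuous variables. Norms and inner products on Boolean cubes refer to the uniform probability measure.

## 3 Main Result

The identity $e^{i\omega^\top(y+z)}=e^{i\omega^\top y}e^{i\omega^\top z}$ underlies (1). It also forces the critic to have low approximate rank across every split of its variables, and low rank can be exploited without finding any frequency. We fit a tensor train, integrate it exactly, and estimate the remainder.

Tensor trains have served as control variates before (Antil et al., 2021). Our rates rest on two quantitative facts, stated here up to factors polynomial in $d$ and $\log k$. Squared error $1/k$ needs only $k^2$ evaluations, and the remainder can be sampled $k^3$ times in $k^3$ operations.

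**Theorem 1 (Fourier Policy Gradients with an Unknown Transform).** *Let the policy be factorised, let $k\ge2$ be a power of two, and put $\ell=\log(6dk)$. There are two estimators that use only values of the critic and are unbiased for $\hat I(Q)$ for every bounded measurable $Q$.*

*(a) The first uses $O(d^2k^2\ell^2)$ critic evaluations and expected time polynomial in $d,p,k$. Each of its coordinates has variance at most*

$$
C\lambda^2\ell^9\,\frac{\Delta_k(Q)}{d\,k^2}.
$$

*(b) The second uses $O(p\,d^3k^3\ell^3)$ expected operations in total. Each of its coordinates has variance at most*

$$
C\lambda^2d^3\ell^{11}\,\frac{\Delta_k(Q)}{k^3}.
$$

*Consequently, for $0<\varepsilon<1$, root mean square error $\varepsilon\lambda B(Q)$ in every coordinate is attained without bias using $\tilde O((d/\varepsilon)^{4/3})$ critic evaluations in polynomial time, or using $\tilde O(p\,d^{21/4}\varepsilon^{-3/2})$ operations in total. Neither method needs to know $B(Q)$. The costs exclude one final multiplication by $\Lambda$.*

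*Proof.* We use Lemmas 1–3, proved in Appendices A–C. By Minkowski's inequality, it suffices to estimate $\mathbb E h$ for $h(u)=Q(T(u))\psi(u)$ and each feature $\psi$, with the stated bounds for $\lambda=1$. We abbreviate $Q\circ T$ to $Q$.

**Step 1: digits and offsets.** Write $k=2^L$ and $D=dL$. Decompose $u_i=(c_i+v_i)/k$, with $c_i\in\{0,\dots,k-1\}$ and $v_i\in(0,1)$. Let $x\in\{0,1\}^D$ list the binary digits of $c_1,\dots,c_d$ in order, most significant first. Then $x$ and the offset $v$ are independent and uniform. For a function $f$ of $u$, let $f_v$ be the function of $x$ obtained by fixing $v$.

If $s$ is tame, then $|s|\ge|s(t)|$ on one of $(0,t]$ and $[t,1)$. Hence $|s(t)|\le\log(3/\min(t,1-t))$. Therefore

$$
|s_v|\le R(v):=\log\frac{3k}{\min_i\min(v_i,1-v_i)},\qquad
\Pr(R(v)>\ell+t)\le e^{-t}\quad(t\ge0),\tag{2}
$$

where the second inequality is a union bound. Note that $R(v)\ge1$.

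For two offsets $v,w$, put $\bar R=\max(R(v),R(w))$. The differences $s_v-s_w$ in the $k$ cells are increments of a monotone function over disjoint intervals. Their absolute values sum to at most $2\bar R$, so

$$
\|s_v-s_w\|\le2\bar R/\sqrt k.\tag{3}
$$

**Step 2: the surrogate.** Draw a uniform offset $w$.

- For (a), apply Lemma 2 once to $Q_w$, obtaining $G$, and set $H=G\psi_w$ for each feature.
- For (b), apply Lemma 2 to $h_w$ for each feature, and call its output $H$.

For the analysis only, fix $Q_0=\int e^{i\omega^\top a}d\nu$. Put $B=\int(1+|\omega|)\,d|\nu|$, $\rho(v)=\|(Q-Q_0)_v\|$ and $R=R(w)$.

Both $e^{i\omega^\top T_w}$ and $e^{i\omega^\top T_w}\psi_w/R^2$ are products of functions of the individual $c_i$. By (2) and monotonicity, the factors can be taken to have modulus at most $1$ and total variation at most $2R|\omega|+4$. Lemma 1 bounds the split norm (Appendix A) of either product by $5LR(1+|\omega|)$. Integrating over $\nu$ gives

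$$
\|(Q_0)_w\|_{\rm sp}\le5LRB,\qquad \|(Q_0\psi)_w\|_{\rm sp}\le5LR^3B.
$$

Since $|\psi_w|\le R^2$, Lemma 2 yields, in both cases,

$$
\mathbb E\big[\|h_w-H\|^2\,\big|\,w\big]\le6DR^4\Big(\frac{25L^2R^2B^2}{k}+\rho(w)^2\Big).\tag{4}
$$

**Step 3: changing the offset.** Let $v$ be a fresh offset. The function $Q_0$ is $B$-Lipschitz in the action, so (3) gives, almost surely,

$$
\|h_v-h_w\|\le\bar R^2\Big(\rho(v)+\rho(w)+2B\bar R\sqrt{d/k}+4\|Q\|_\infty/\sqrt k\Big).\tag{5}
$$

By (2), $\mathbb E\bar R^j\le C\ell^j$ for $1\le j\le8$, and $\Pr(\bar R>3\ell)\le k^{-2}$. Also, $\mathbb E\rho(v)^2=\|Q-Q_0\|^2_{L^2(\beta)}$ and $\rho\le\|Q\|_\infty+B$ almost surely. Splitting according to whether $\bar R>3\ell$, and using Cauchy–Schwarz on that event, gives

$$
\mathbb E[\bar R^4\rho(v)^2]\le C\ell^4\Big(\|Q-Q_0\|_{L^2(\beta)}^2+\frac{B^2+\|Q\|_\infty^2}{k}\Big).
$$

The same holds for $\rho(w)$. Combine this with (4), (5) and $L\le2\ell$, and take the infimum over $\nu$:

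$$
\mathbb E\|h_v-H\|^2\le Cd\ell^9\Delta_k(Q).\tag{6}
$$

**Step 4: the remainder.** Let $\mathcal S$ be an independent copy of the rule in Lemma 3, with parameters $r,m$. Return

$$
\mathbb E_xH+\mathcal S(h)-\mathcal S(H).
$$

Given $H$, this has mean $\mathbb Eh$. By Lemma 3 and (6), its variance is at most

$$
CD^{r-1}m^{-r}\,d\ell^9\Delta_k(Q).\tag{7}
$$

For (a), take $r=1$ and $m=d^2k^2$, and use the same sample for all features. This requires $O(D^2k^2)$ critic evaluations, including those of Step 2. Since $\psi_w$ is a product of functions of the individual $c_i$, the mean $\mathbb E_x[G\psi_w]$ is a product of $d$ matrices, each an average of $k$ terms. All computations are therefore polynomial.

For (b), take $r=3$ and $m=k$. By Lemmas 2 and 3, each of $H$, $\mathbb E_xH$, $\mathcal S(h)$ and $\mathcal S(H)$ costs $O(D^3k^3)$ expected operations per feature. In both cases, (7) is the claimed variance.

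Finally, use $\Delta_k(Q)\le2B(Q)^2/k$. In (b), $k=\tilde O(d^{3/4}\varepsilon^{-1/2})$ suffices. In (a), $k=\tilde O((d\varepsilon^2)^{-1/3})$ suffices when $d\varepsilon^2\le1$. Otherwise, since $\mathbb E\psi^2\le C$, plain Monte Carlo needs only $C\varepsilon^{-2}\le C(d/\varepsilon)^{4/3}$ samples. ∎

If computation is unrestricted, the policy need not be factorised and the exponent improves. The next theorem combines (1) with the exponentiated gradient method of Kivinen & Warmuth (1997), whose analysis we reproduce. Related nonlinear recovery bounds on cubes and tori are due to Voigtlaender (2022) and Krieg (2023).

**Theorem 2 (Arbitrary Policies).** *Let $0<\bar\sigma=\mathbb E|\sigma|<\infty$ and $\pi=|\sigma|\beta/\bar\sigma$. Suppose that we can sample from $\pi$ and evaluate $\sigma$ and $\nabla_\theta\varphi_\theta$. Let $n\ge2$ and $R\ge1$ satisfy $\pi(|a|>R)\le1/n$. Given a positive bound $B\ge B(Q)$, there is an unbiased estimator $g$ that uses $2n$ critic evaluations and satisfies*

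$$
\mathbb E|g-\hat I(Q)|^2\le C\bar\sigma^2B^2\,\frac{d\log(nR)}{n^2}.
$$

*Proof.* Rescale so that $B=1/2$. Take a $1/(nR)$-net of the ball $|\omega|\le n$ with at most $(3n^2R)^d$ points. Let $\mathcal D$ consist of the functions $\pm\cos(\omega^\top a)$ and $\pm\sin(\omega^\top a)$ for $\omega$ in the net.

Choose a representing measure $\nu$ with $\int(1+|\omega|)\,d|\nu|\le1/\sqrt2$. Its real and imaginary parts have combined mass at most $1$. Discard the frequencies outside the ball, round the others to the net, and take the real part of the resulting function. This gives $Q^*$ in the convex hull of $\mathcal D$, with $|Q-Q^*|\le C/n$ almost everywhere on $|a|\le R$. Both functions are bounded by $1$, so $\|Q-Q^*\|^2_{L^2(\pi)}\le C/n$.

Draw $a_1,\dots,a_n$ independently from $\pi$. Starting from uniform weights $w_1$ on $\mathcal D$, set

$$
G_t=\sum_fw_t(f)f,\qquad e_t=(G_t-Q)(a_t),\qquad w_{t+1}(f)\propto w_t(f)e^{-e_tf(a_t)}.
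$$

Let $w^*$ be the weights of $Q^*$, and let $e_t^*=(Q^*-Q)(a_t)$. Hoeffding's lemma gives

$$
\mathrm{KL}(w^*\|w_{t+1})-\mathrm{KL}(w^*\|w_t)\le e_t(e_t^*-e_t)+\tfrac12e_t^2\le(e_t^*)^2-\tfrac14e_t^2.
$$

Sum over $t$ and take expectations. By convexity, $G=\frac1n\sum_tG_t$ satisfies

$$
\mathbb E\|Q-G\|_{L^2(\pi)}^2\le\frac{4\log|\mathcal D|+C}{n}.
$$

Formula (1) gives $\hat I(G)$ exactly. With fresh samples $a_t'\sim\pi$, return

$$
g=\hat I(G)+\frac{\bar\sigma}{n}\sum_{t=1}^n\frac{\sigma(a_t')}{|\sigma(a_t')|}(Q-G)(a_t').
$$

Given $G$, this is unbiased, with mean square error at most $\bar\sigma^2\|Q-G\|^2_{L^2(\pi)}/n$. ∎

## 4 Applications

### 4.1 Multilayer Critics

Composition rarely preserves a closed-form transform, but composition with an entire function preserves finiteness of $B$.

**Corollary 1.** *Consider a factorised policy with $T(u)\in[-1,1]^d$. Let the critic be a network of fixed depth with an entire activation, such as sine, erf or GELU. Suppose that at every neuron, including the output, the weights and bias have total absolute value at most $W$. Then Theorem 1 applies with $B(Q)$ bounded independently of $d$ and of the width.*

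*Proof.* Since $1+|\omega+\omega'|\le(1+|\omega|)(1+|\omega'|)$, convolving representing measures gives $B(ff')\le B(f)B(f')$. An activation $\sum_j\gamma_jz^j$ therefore maps $f$ to a function of norm at most $\sum_j|\gamma_j|B(f)^j<\infty$. Each input has $B(a_i)\le C$, because the identity on $[-1,1]$ has a smooth, compactly supported extension. Now induct over the layers. ∎

The resulting constant can grow very quickly with the depth.

### 4.2 Hybrid Critics and Mixture Policies

Suppose that $Q=Q_1+Q_2$ and that (1) is tractable for $Q_1$. Using (1) for $Q_1$ and Theorem 1 for $Q_2$ gives error $\varepsilon\lambda B(Q_2)$. The exact updates of Fellows et al. are the case $Q_2=0$.

For a mixture $\sum_jb_j\beta_j$ of factorised policies, they observe that

$$
\hat I=\sum_j\big(b_j\hat I_{\beta_j}+\nabla_\theta b_j\,\mathbb E_{\beta_j}Q\big).
$$

Our construction estimates every term, since $\psi=1$ is a feature.

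### 4.3 Limits of Linear and Nonlinear Estimators

A *linear estimator of order $M$ and size $n$* has the form

$$
g(Q)=\sum_j\sum_{|\alpha|\le M}w_{j\alpha}\,\partial^\alpha Q(a_j),
$$

with $n$ pairs $(j,\alpha)$, where $\alpha$ is a multi-index. The points and weights may have any joint distribution that does not depend on $Q$. This covers the sampling estimators of Fellows et al., Taylor control variates with fixed coefficients, randomised quasi-Monte Carlo averages, and quadrature with a fixed kernel.

**Theorem 3 (Lower Bounds).** *Let $\beta=\mathcal N(\mu,I_d)$ at $\mu=0$. Suppose that an estimator of the $\mu_1$-coordinate of $\hat I(Q)$, possibly biased, has root mean square error at most $\varepsilon B(Q)$ for every smooth $Q$ with $B(Q)<\infty$.*

*(a) If it is linear of size $n$ and $d\ge2\log_2(100n)$, then $\varepsilon\ge c/\sqrt{n\log(2n)}$, whatever its order.*

*(b) If it observes $Q$ and all its derivatives at $n$ adaptively chosen points, and $d\ge\lceil\sqrt{\log(2n)}\rceil$, then $\varepsilon\ge n^{-1}e^{-C\sqrt{\log(2n)}}$.*

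The rank argument in (a) is related to that of Vybíral (2020). Part (b) uses the bump method of Bakhvalov (1959).

*Proof.* (a) Extend $g$ linearly to complex functions, and put $P(\omega)=g(e^{i\omega^\top a})$. The exact value is $J(\omega)=i\omega_1e^{-|\omega|^2/2}$. Applying the hypothesis to sines and cosines gives

$$
\mathbb E|P(\omega)-J(\omega)|^2\le2\varepsilon^2(1+|\omega|)^2.\tag{8}
$$

Let $t=2\log_2(100n)$, let $e_1$ be the first unit vector, and draw $\zeta_1,\dots,\zeta_N$ independently from $\mathcal N(0,\frac t{2d}I)$. Every translate of $P$ lies in the span of the $n$ functions $\omega^\alpha e^{i\omega^\top a_j}$. Hence the matrix $X_{jj'}=P(e_1+\zeta_j-\zeta_{j'})$ has rank at most $n$, and

$$
N^2|P(e_1)|^2=|\operatorname{tr}X|^2\le n\|X\|_F^2.
$$

Take expectations, divide by $N^2$ and let $N\to\infty$. For an independent $\omega\sim\mathcal N(e_1,\frac tdI)$, we obtain

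$$
\mathbb E|P(e_1)|^2\le n\,\mathbb E|P(\omega)|^2.
$$

Since $t\le d$,

$$
\mathbb E|J(\omega)|^2\le\mathbb Ee^{-|\omega|^2/2}\le(1+t/d)^{-d/2}\le2^{-t/2}=\frac1{100n}.
$$

Also $\mathbb E|\omega|^2=1+t$. Minkowski's inequality and (8) now give

$$
e^{-1/2}-2\sqrt2\,\varepsilon\le\tfrac1{10}+\sqrt{2n}\,\varepsilon\big(1+\sqrt{1+t}\big),
$$

which proves (a).

(b) Set $r=\lceil\sqrt{\log(2n)}\rceil$ and $b=\lceil(2n)^{1/r}\rceil$. Fix a nonzero smooth function $\phi\ge0$ with compact support in $(0,1)$. For independent uniform signs $\xi_j$, define

$$
Q_\xi(a)=\sum_{j\in\{0,\dots,b-1\}^r}\xi_j\prod_{i=1}^r\phi\big(b(a_i-1)-j_i\big).
$$

Fourier inversion and rescaling give

$$
B(Q_\xi)\le\frac b{(2\pi)^r}\int_{\mathbb R^r}\Big|\sum_j\xi_je^{-ij^\top\omega}\Big|\prod_{i=1}^r(1+|\omega_i|)|\hat\phi(\omega_i)|\,d\omega\le C^rb^{1+r/2}.
$$

For the last step, split the integral into cubes of side $2\pi$. On each cube, the first factor has mean at most $b^{r/2}$ by Parseval's identity. The suprema of the product over the cubes sum to at most $C^r$, because $\hat\phi$ decays rapidly.

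Each query reveals at most one sign, so at least $b^r/2$ signs remain independent and uniform given the observations. Each bump lies in $[1,2]^r$ and contributes at least $c^rb^{-r}$ in absolute value to $\mathbb E[a_1Q_\xi]$. The mean square error, averaged over $\xi$, is therefore at least $c^{2r}b^{-r}/2$. Thus $\varepsilon\ge C^{-r}b^{-r-1}$. Finally, $b^{r+1}\le2^{r+2}e^rn$. ∎

Taking $d=O(\log n)$ shows that a bound $\mathrm{poly}(d)\,n^{-\alpha}$ requires $\alpha\le1/2$ for linear estimators, and $\alpha\le1$ in general. For fixed $M$, counting points instead of derivatives changes $n$ only by a factor polynomial in $d$. Monte Carlo attains the first exponent. Theorem 2 attains the second up to logarithms, since for this Gaussian policy Markov's inequality allows $R=O(nd)$.

## 5 Conclusions

A finite first moment of the critic's transform suffices for unbiased policy gradients that converge faster than Monte Carlo, in both evaluations and running time, with cost polynomial in the action dimension. No linear estimator of fixed order achieves this.

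We have not determined whether polynomial time allows an exponent between $3/4$ and $1$. Appendix A shows that an improvement must use more about the critic than its split norm. Reducing the powers of $d$, and extending Theorem 1 to policies with general dependence between coordinates, also remain open.

## A The Split Norm

For $F:\{0,1\}^D\to\mathbb C$, define

$$
\|F\|_{\rm sp}=\sup\Big(\sum_i|\langle q_i,F(\cdot,z_i)\rangle|^2\Big)^{1/2}.
$$

The supremum is over $1\le j\le D$, real orthonormal families $(q_i)$ in $L^2(\{0,1\}^j)$, and suffixes $z_i\in\{0,1\}^{D-j}$, which may repeat. As a supremum of seminorms, it satisfies the triangle inequality, also for integrals.

**Lemma 1 (Products of Bounded Variation).** *Let $F(x)=\prod_{i=1}^dg_i(c_i)$, where $x$ lists the $L$ binary digits of each $c_i$ as in Step 1. If each $g_i$ has modulus at most $1$ and total variation at most $\tau$, then $\|F\|_{\rm sp}\le1+L\tau$.*

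*Proof.* Fix a split. It divides the digits of one coordinate into a prefix $y$ and a possibly empty suffix $t$. Thus

$$
F=f(y')\,g(y,t)\,f'(z'),\qquad |f|,|f'|\le1,
$$

where $y'$ and $z'$ contain the earlier and later coordinates. Let $t^{(s)}$ be $t$ with all digits after the first $s$ set to zero. Then

$$
g(y,t)=g(y,0)+\sum_{s\ge1}\big[g(y,t^{(s)})-g(y,t^{(s-1)})\big],
$$

with at most $L$ terms in the sum. By Bessel's inequality, $g(y,0)$ contributes at most $1$ to the norm at this split.

The $s$th bracket depends on $t$ only through its first $s$ digits $e$. Call it $\delta_e(y)$. The nonzero $\delta_e(y)$ are increments of $g$ over disjoint intervals, so $\sum_e|\delta_e(y)|\le\tau$. Group the suffixes $z_i$ by their value of $e$, and apply Bessel's inequality in each group. The squared contribution of this bracket is at most $\sum_e\|f\delta_e\|^2\le\tau^2$. The triangle inequality finishes the proof. ∎

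**Sharpness.** The exponent $3/4$ is optimal for integration in this norm. Let $F$ take values $\pm1$. At split $j$, the defining sum has at most $2^j$ terms, each at most $1$. Grouping by suffix also bounds it by $2^{D-j}$. Hence $\|F\|_{\rm sp}\le2^{D/4}$.

Now choose $2n\le2^D<4n$ and give $F$ independent uniform signs. Any $n$-query estimate of its mean has root mean square error at least $cn^{-1/2}$. The worst-case error on the unit ball of the split norm is therefore at least $cn^{-3/4}$.

## B Learning the Surrogate

The algorithm is a variant of the nested-subspace method of Nouy (2019) and Haberstich et al. (2021), with the weighted least squares of Cohen & Migliorati (2017). The quasi-optimality bound of Haberstich et al. assumes accurate empirical subspaces and loses a constant factor at each level. The split norm lets us control the subspaces with $k$ samples, and oversampling reduces the loss to $1+1/D$ per level.

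**Lemma 2 (Quadratically Many Evaluations).** *Let $2\le k\le2^D$. Given access to $F:\{0,1\}^D\to\mathbb R$, an algorithm using at most $192D^2k^2$ evaluations and $O(D^3k^3)$ expected operations returns a tensor train $G$ of rank at most $k$. For every decomposition $F=F_0+F_1$,*

$$
\mathbb E\|F-G\|^2\le6D\Big(\frac{\|F_0\|_{\rm sp}^2}{k}+\|F_1\|^2\Big).
$$

*Proof.* Put $\kappa=\|F_0\|_{\rm sp}$, $\rho=\|F_1\|$ and $N=192kD$. We build spaces $V_j\subset L^2(\{0,1\}^j)$ of dimension at most $k$, starting from $V_0=\mathbb R$.

**The algorithm.** At stage $j$, let $W=V_{j-1}\otimes L^2(\{0,1\})$. Let $K\le2k$ be its dimension, $P$ its orthogonal projection, and $b(y)\in\mathbb R^K$ an orthonormal basis evaluated at $y$. Draw $y_1,\dots,y_N$ independently with density $\pi(y)=|b(y)|^2/K$ relative to the uniform measure. Redraw the whole sample until

$$
\Gamma=\frac1N\sum_i\frac{b(y_i)b(y_i)^\top}{\pi(y_i)}\succeq\frac12I.
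$$

This needs no values of $F$. Define

$$
\Pi f=b^\top\Gamma^{-1}\frac1N\sum_i\frac{b(y_i)f(y_i)}{\pi(y_i)},
$$

and set $\Pi=0$ if $K=0$.

Write $f_z=F(\cdot,z)$. If $j<D$, draw independent uniform suffixes $z_1,\dots,z_k$, and let $V_j$ be the span of the functions $g_i=\Pi f_{z_i}$. If $j=D$, output $G=\Pi F$. There are at most $DkN$ evaluations in total.

**The regression error.** We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $K\times K$ matrices have norm at most $M$ and their sum has mean $I$, then the smallest eigenvalue of the sum is at most $1/2$ with probability at most $Ke^{-1/(8M)}$. Here $M=K/N$, so a sample is rejected with probability at most $2ke^{-12D}\le1/2$.

Let $f^\perp=f-Pf$. Since $\Pi$ fixes $W$, we have $\Pi f-Pf=\Pi f^\perp$. Before conditioning on acceptance, the vectors $b(y_i)f^\perp(y_i)/\pi(y_i)$ are independent and centred, with second moment at most $K\|f^\perp\|^2$. Conditioning costs a factor of at most $2$, and $\|\Gamma^{-1}\|^2\le4$. Thus

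$$
\mathbb E\|\Pi f-Pf\|^2\le\frac{8K}N\|f^\perp\|^2\le\frac{\|f^\perp\|^2}{12D}.\tag{9}
$$

**The subspace error.** For $j<D$, let $e_j=\mathbb E_z\operatorname{dist}(f_z,V_j)^2$, with $z$ uniform on $\{0,1\}^{D-j}$. Then $e_0=0$. At stage $j$, the definition of $W$ gives $\mathbb E_z\|f_z-Pf_z\|^2=e_{j-1}$.

Condition on $W$ and $\Pi$, and put $\eta^2=\mathbb E_z\|\Pi f_z-Pf_z\|^2$. For the analysis, extend $g_1,\dots,g_k$ by one more independent copy $g_{k+1}$. Let

$$
t_i=\operatorname{dist}\big(g_i,\operatorname{span}(g_1,\dots,g_{i-1})\big),
$$

and let $q_i\in W$ be the corresponding Gram–Schmidt vectors, with $q_i=0$ if $t_i=0$. Since $\langle q_i,Pf\rangle=\langle q_i,f\rangle$,

$$
t_i=\langle q_i,g_i\rangle\le|\langle q_i,F_0(\cdot,z_i)\rangle|+\|F_1(\cdot,z_i)\|+\|\Pi f_{z_i}-Pf_{z_i}\|.
$$

The squares of the first terms sum to at most $\kappa^2$ for every outcome. Minkowski's inequality therefore gives

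$$
\Big(\sum_{i\le k}\mathbb Et_i^2\Big)^{1/2}\le\kappa+\sqrt k\,(\rho+\eta).
$$

The sequence $\mathbb Et_i^2$ is nonincreasing. Indeed, $t_{i+1}$ is at most the distance from $g_{i+1}$ to $\operatorname{span}(g_2,\dots,g_i)$, which has the same law as $t_i$. Hence

$$
(\mathbb Et_{k+1}^2)^{1/2}\le\kappa/\sqrt k+\rho+\eta.
$$

This bounds the root mean square distance from $\Pi f_z$ to $V_j$ for a fresh $z$. Replacing $\Pi f_z$ by $Pf_z$ adds at most $\eta$. Since $V_j\subset W$, Pythagoras' theorem yields

$$
\mathbb E[e_j\mid W,\Pi]\le e_{j-1}+\big(\kappa/\sqrt k+\rho+2\eta\big)^2.
$$

By (9), $\mathbb E\eta^2\le\mathbb Ee_{j-1}/(12D)$. Consequently,

$$
\mathbb Ee_j\le(1+1/D)\,\mathbb Ee_{j-1}+3(\kappa^2/k+\rho^2).
$$

By (9) and Pythagoras' theorem, $e_D=\|F-G\|^2$ satisfies the same recursion. The error bound follows because $3\sum_{i<D}(1+1/D)^i\le3(e-1)D\le6D$.

**The cost.** Store an orthonormal basis of $V_j$ as the row vector $\Phi_j=A_1(x_1)\cdots A_j(x_j)$. An orthonormal basis of $W$ consists of the functions $\sqrt2\,\Phi_{j-1,\alpha}\mathbf 1[x_j=\xi]$. Orthonormalising the coefficient vectors of the $g_i$ in this basis gives $A_j$, with $\frac12\sum_\xi A_j(\xi)^\top A_j(\xi)=I$. The coefficients of $\Pi F$ give $A_D$.

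We sample from $\pi$ as in Ferris & Vidal (2012). Choose $(\alpha,\xi)$ uniformly, set $x_j=\xi$, and let $w$ be the $\alpha$th unit vector. For $i=j-1,\dots,1$, draw $x_i$ with probability $|A_i(x_i)w|^2/(2|w|^2)$ and replace $w$ by $A_i(x_i)w$. These are the correct conditional probabilities because each $\Phi_i$ is orthonormal.

Sampling a point and evaluating $b$ there costs $O(Dk^2)$. The linear algebra at one stage costs $O(Nk^2)$. Over $D$ stages, the expected total is $O(ND^2k^2)=O(D^3k^3)$. ∎

## C Sampling the Remainder

Evaluating a tensor train at $n$ independent points costs $O(nDk^2)$ operations, which would cancel the gain in running time. The next rule splices together pieces of a few sample points. Its algebraic form is the Richardson iteration used in derandomisation (Ahmadinejad et al., 2020; Cohen et al., 2021; Pyne & Vadhan, 2021). We apply it to independent empirical measures and bound its variance for every square-integrable function.

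**Lemma 3 (Spliced Sampling).** *For integers $r,m\ge1$, there is a random linear rule $\mathcal S$ that uses at most $2(2D)^{r-1}m^r$ values of $f\in L^2(\{0,1\}^D\times(0,1)^d)$ and satisfies*

$$
\mathbb E\,\mathcal S(f)=\mathbb Ef,\qquad\operatorname{Var}\mathcal S(f)\le\frac{2D^{r-1}}{m^r}\,\mathbb Ef^2.
$$

*For fixed $r$, each sample point takes $O(D+d)$ operations to form. If $f$ is a tensor train in $x$ of rank at most $k$, then $\mathcal S(f)$ can be computed in $O(D^rmk^2)$ operations.*

*Proof.* Draw $r$ independent lists, each of $m$ independent uniform points of $\{0,1\}^D$. For an interval $I$ of positions, let $\mu^i_I$ be the empirical measure of list $i$ restricted to $I$. If $I$ is nonempty, let $\tilde\mu^i_I$ be the same measure with the last bit flipped, and put $\delta^i_I=(\mu^i_I-\tilde\mu^i_I)/2$. Define the signed measure

$$
\mathcal M=\sum_{t=0}^{r-1}(-1)^t\sum_{0=j_0<j_1<\dots<j_t\le D}\delta^1_{(j_0,j_1]}\otimes\dots\otimes\delta^t_{(j_{t-1},j_t]}\otimes\mu^{t+1}_{(j_t,D]}.\tag{10}
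$$

Expand each product into $2^tm^{t+1}$ atoms, counted with multiplicity, and split each atom into $m^{r-1-t}$ equal copies. Give every copy its own independent uniform offset $v$. Let $\mathcal S(f)$ be the weighted sum of $f$ over the copies.

Each copy is marginally uniform and has weight $\pm2^{-t}m^{-r}$. The number of copies is at most $m^r\sum_{t<r}(2D)^t\le2(2D)^{r-1}m^r$. Their squared weights sum to at most $2D^{r-1}m^{-r}$.

For $U\subset\{1,\dots,D\}$, let $\chi_U(x)=(-1)^{\sum_{j\in U}x_j}$, and let $Y^i_U$ be the mean of $\chi_U$ over list $i$. For $U\subset I$, we have $\mu^i_I(\chi_U)=Y^i_U$. Also, $\delta^i_I(\chi_U)$ equals $Y^i_U$ if $U$ contains the last position of $I$, and is zero otherwise.

For nonempty $U$, put $P_0(U)=0$ and

$$
P_t(U)=\sum Y^1_{U_1}\cdots Y^t_{U_t},
$$

where the sum is over the partitions of $U$ into $t$ nonempty consecutive pieces $U_1<\dots<U_t$.

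When the $t$th inner sum of (10) is applied to $\chi_U$, only terms with $j_1,\dots,j_t\in U$ survive. Those with $U\cap(j_t,D]$ empty sum to $P_t(U)$, and the others sum to $P_{t+1}(U)$. The alternating sum telescopes:

$$
\mathcal M(\chi_U)=(-1)^{r-1}P_r(U)\quad(U\ne\emptyset),\qquad\mathcal M(1)=1.
$$

The products $Y^1_{U_1}\cdots Y^r_{U_r}$ with nonempty pieces are centred, pairwise orthogonal, and have variance $m^{-r}$. Write $\bar f(x)=\mathbb E_vf(x,v)=\sum_U\hat f_U\chi_U(x)$. Then $\mathcal M(\bar f)$ has mean $\mathbb Ef$, and

$$
\operatorname{Var}\mathcal M(\bar f)=m^{-r}\sum_{U\ne\emptyset}\binom{|U|-1}{r-1}\hat f_U^2\le D^{r-1}m^{-r}\,\mathbb E\bar f^2.
$$

Given the lists, $\mathcal S(f)-\mathcal M(\bar f)$ is a sum of independent centred terms. Its variance is at most $2D^{r-1}m^{-r}\,\mathbb E(f-\bar f)^2$. Adding the two variances proves the bound.

If $f$ is a tensor train in $x$, then $\mathcal S(f)=\mathcal M(f)$. For each product in (10), propagate a row vector through the factors from left to right. A factor on an interval $I$ has at most $2m$ atoms, so it costs $O(m|I|k^2)$. Each product therefore costs $O(Dmk^2)$, and there are $O(D^{r-1})$ products. ∎
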